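\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amsfonts}

\def\zo{\{0,1\}}

\title{Symmetry of Information: A Shorter Look}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Zimand showed that, for plain Kolmogorov complexity conditioned on length, the
information $I(y:x)$ exceeds $I(x:y)$ by at most a constant times the sum of
$\log I(x:y)$, the logarithm of the difference of the lengths, and the
complexities of the complexities of $x$ and $y$ (plus an additive constant). We
give a simpler proof, valid for all strings. It keeps the counting step of
Kolmogorov and Levin, but needs no chain rule, does not estimate the row of $x$
in advance, and never encodes the quantity that it is bounding. We write the
data occurring in the error term in a header, and let the length of the header
itself set the parameters of the count. The same argument gives the van
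Lambalgen-type theorems for two strings of equal length, for plain complexity
and for weak $K$-randomness.
\end{abstract}

\section{Introduction}

Shannon's mutual information does not change when its two arguments are swapped.
Its algorithmic counterpart does. For binary strings $x$ and $y$ of lengths
$n_x$ and $n_y$, let
\[
I(x:y) = C(y \mid n_y) - C(y \mid x, n_y),
\]
where $C$ is plain Kolmogorov complexity. Kolmogorov and Levin~\cite{ZL70}
proved that the change is at most logarithmic:
\begin{equation}
\label{e:kl}
|I(x:y) - I(y:x)| = O(\log n_x + \log n_y).
\end{equation}

An error that grows with the lengths is too coarse for some purposes. For
instance, (\ref{e:kl}) leaves open whether, for two random $n$-bit strings, a
constant bound on $I(x:y)$ forces a constant bound on $I(y:x)$. Zimand showed
that it does, by bounding the error in terms of
$C^{(2)}(x \mid n_x) = C(C(x \mid n_x) \mid n_x)$ and $C^{(2)}(y \mid n_y)$,
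which are small for random strings. His first proof~\cite{Zim11}, for strings of
equal length, used Kolmogorov extractors. Following a suggestion of Shen, he
then obtained the general statement by refining the classical
argument~\cite{Zim12}. That is the simplest earlier proof we know of. We give a
simpler one, with an explicit coefficient that we have not tried to optimize.

\begin{theorem}[Main Theorem; cf.~\cite{Zim12}]
\label{t:main}
For all strings $x$ and $y$,
\[
I(y:x) \leq I(x:y) + 8\,\varepsilon(x,y) + O(1),
\]
where
\[
\varepsilon(x,y) = \log I(x:y) + \log |n_x - n_y|
  + C^{(2)}(x \mid n_x) + C^{(2)}(y \mid n_y).
\]
\end{theorem}

In~\cite{Zim12} the error is written as a sum of $O(\cdot)$ terms, which also
absorb the additive constant. The consequences derived there follow from our
argument as well.

\begin{theorem}[cf.~\cite{Zim11,Zim12}]
\label{t:vl}
Let $x,y \in \zo^n$ and $d \geq 2$. If $C(x \mid n) \geq n-d$ and
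$C(y \mid x) \geq n-d$, then $C(xy \mid 2n) \geq 2n - 2d - O(\log d)$. The same
implication holds with prefix-free complexity $K$ in place of $C$ throughout.
\end{theorem}

\subsection{Proof techniques}

The classical proof rests on one count: a boolean table with at most $N$ ones
has at most $N/T$ \emph{fat} rows, meaning rows with more than $T$ ones. So a
fat row has a short index among the fat rows, and a one in any other row has a
short index within that row. To decode either index, one must be told the table
and the threshold $T$. The difficulty in Theorem~\ref{t:main} is to do this with
only $O(\varepsilon(x,y)+1)$ bits.

The proof in~\cite{Zim12} fits the table and the threshold to the pair $(x,y)$.
This takes three steps in addition to the count.
\begin{enumerate}
\item The table is defined by $C(xy \mid n_x,n_y)$. The count therefore gives
one half of a chain rule, and the other half is needed to return to $I$.
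\item The threshold is the true number of ones in row $x$, rounded to a power of
two. It may be too expensive to encode, so the decoder recovers it from the
length of an index.
\item The table depends on the unknown defect $w$ in the chain rule. So $w$ is
encoded too, and one has to solve an inequality with $w$ on both sides.
\end{enumerate}
One could instead start from the exact additivity
theorems~\cite{Gac74,Cha75,BS11}, but these already contain the hard half of
the chain rule.

We omit all three steps. We write down a header holding only the four pieces of
data that $\varepsilon(x,y)$ pays for, and use its length $\ell$ as the unit of
slack. The table records the pairs that would violate the theorem by more than
$4\ell$ bits, and the threshold is placed so that each of the two indices saves
about $2\ell$ bits. A decoder that has read the header knows $\ell$, so it needs
no other advice. Either description then gains about $\ell$ bits, and a little
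padding makes $\ell$ larger than the constant cost of the decoders.

The ingredients have the following sources. The count is due to Kolmogorov and
Levin; versions with a prescribed threshold appear in~\cite[Section~13]{She15}
and in the proof of~\cite[Proposition~2]{BS11}. A table defined by bounds on
$C(v)$ and $C(u \mid v)$, with no mention of the complexity of a pair, is used
by Levin~\cite[Theorem~16]{Lev71} to get logarithmic precision. The order of our
deductions, and thresholds lowered by the cost of the advice, occur for the
table of an extractor in~\cite[Claim~3.3]{Zim11}. The even split of the slack
occurs for random strings in~\cite[Section~4]{Zim12}. Our contribution is to let
the length of the header fix both the table and the threshold, so that these
ingredients give the full theorem in a single pass.

\section{Preliminaries}

\subsection{Notation and background on Kolmogorov complexity}

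We write $C(u \mid w)$ for the least length of a program $p$ with $U(p,w)=u$.
Here $U$ is a fixed optimal machine: using any other machine lowers the
complexities by at most an additive constant. For every $w$ and every integer
$e$, fewer than $2^e$ strings $u$ have $C(u \mid w) < e$. The relation
$C(u \mid w) < e$ is computably enumerable, since all programs can be run in
parallel. Prefix-free complexity $K$ is used only in Section~\ref{s:vl}.

Constants in $O(\cdot)$ depend only on the optimal machines. Logarithms are
binary, and $\log t = 0$ for $t \leq 0$. We have $I(x:y) \geq -O(1)$, because a
program can ignore $x$. Hence $I(x:y)$ can be written in binary, with its sign,
in $\log I(x:y) + O(1)$ bits.

\subsection{Headers and indices}

For a string $s$, let $\overline{s}$ be $s$ with every bit doubled, followed by
$01$. A \emph{header} is a string
$h = \overline{s_1}\,\overline{s_2}\,\overline{s_3}\,\overline{s_4}\,
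\overline{s_5}$. A machine reading from the left can find the five fields and
the end of the header. We need the usual bound for describing an element by its
index.

\begin{lemma}
\label{l:index}
Let $A$ be an algorithm that, given a header $h$ and a string $w$, enumerates a
set $A(h,w)$ of strings. There is a constant $c_A$ such that for all $h$, $w$
and every integer $e$ with $|A(h,w)| \leq 2^e$, every $u \in A(h,w)$ satisfies
\[
C(u \mid w) \leq e + |h| + c_A .
\]
\end{lemma}

\begin{proof}
If the set is nonempty, then $e \geq 0$. Describe $u$ by $h$ followed by the
index of $u$ in the enumeration (without repetitions, counting from $0$),
written in $e$ bits. \qed
\end{proof}

\section{Proof of the Main Theorem}
\label{s:main}

Put $a = C(x \mid n_x)$, $b = C(y \mid n_y)$ and $i = I(x:y)$, so that
$C(y \mid x,n_y) = b-i$. Let $h$ be the header whose fields are $n_y-n_x$ and
$i$ in signed binary, a shortest program for $a$ given $n_x$, a shortest program
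for $b$ given $n_y$, and a padding $0^c$. The constant $c$ is chosen below. The
length $\ell$ of $h$ satisfies
\[
c < \ell \leq 2\,\varepsilon(x,y) + O(1),
\]
and from $h$ and $n_x$ one can compute $n_y$, $a$, $b$, $i$ and $\ell$. We show
that $I(y:x) \leq i + 4\ell$.

Consider the table with rows $u \in \zo^{n_x}$ and columns $v \in \zo^{n_y}$
that has a one in cell $(u,v)$ exactly when
\begin{equation}
\label{e:table}
C(v \mid n_y) \leq b \quad\mbox{and}\quad C(u \mid v,n_x) < a-i-4\ell .
\end{equation}
It has fewer than $2^{b+1} \cdot 2^{a-i-4\ell}$ ones. Call a row \emph{fat} if
it has more than $2^{b-i-2\ell}$ ones. Then there are fewer than $2^{a-2\ell+1}$
fat rows.

The ones can be enumerated from $h$ and $n_x$. So one algorithm $A$ enumerates
the fat rows given $h$ and $n_x$, and another algorithm $B$ enumerates the
columns of the ones in row $u$ given $h$ and $(u,n_y)$. Both obtain $\ell$ by
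measuring their input header, so they do not depend on $c$, nor on $x$ and $y$.
We take $c = \max(c_A+1,\,c_B)$.

By Lemma~\ref{l:index}, every fat row $u$ has
\[
C(u \mid n_x) \leq (a-2\ell+1) + \ell + c_A < a .
\]
Hence row $x$ is not fat. By Lemma~\ref{l:index} again, every $v$ with a one in
row $x$ has
\[
C(v \mid x,n_y) \leq (b-i-2\ell) + \ell + c_B < b-i .
\]
Hence cell $(x,y)$ does not hold a one. It meets the first condition
in~(\ref{e:table}), so it fails the second: $C(x \mid y,n_x) \geq a-i-4\ell$.
That is, $I(y:x) \leq i+4\ell$. \qed

\section{The van Lambalgen Theorems for finite strings}
\label{s:vl}

Here we prove Theorem~\ref{t:vl}. Up to the conclusion that $(x,y)$ does not
hold a one, Section~\ref{s:main} used only two properties of the table: its ones
can be enumerated from $h$ and $n_x$, and there are fewer than
$2^{a+b-i-4\ell+1}$ of them. Both remain true if~(\ref{e:table}) is replaced by
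$C(uv \mid n_x,n_y) < a+b-i-4\ell$. Choosing $c$ for the new algorithms $A$ and
$B$, we get, for all $x$ and $y$, the chain rule inequality of~\cite{Zim12}:
\begin{equation}
\label{e:chain}
C(xy \mid n_x,n_y) \geq C(x \mid n_x) + C(y \mid x,n_y)
  - 8\,\varepsilon(x,y) - O(1).
\end{equation}

Now let $x,y \in \zo^n$ satisfy $C(x \mid n) \geq n-d$ and
$C(y \mid x) \geq n-d$. Since $x$ determines $n$, each of $C(x \mid n)$,
$C(y \mid x,n)$ and $C(y \mid n)$ lies between $n-d-O(1)$ and $n+O(1)$.
Therefore $\varepsilon(x,y) = O(\log d)$, and~(\ref{e:chain}) gives
$C(xy \mid 2n) \geq 2n-2d-O(\log d)$.

The prefix-free case reduces to this one by a folklore comparison
(cf.~\cite[Lemma~1]{Bau13}). Let $(u,w)$ be $(x,n)$ or $(y,x)$, and suppose that
$C(u \mid w) = n-r$ with $r>0$. Put a self-delimiting code for $r$ in front of a
shortest program for $u$ given $w$. As $w$ determines $n$, the decoder then
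knows where the program ends, so $K(u \mid w) \leq n-r+2\log r+O(1)$. Thus
$K(u \mid w) \geq n-d$ forces $r \leq d+O(\log d)$. The hypotheses of the plain
case therefore hold with $d+O(\log d)$ in place of $d$, and
\[
K(xy \mid 2n) \geq C(xy \mid 2n) - O(1) \geq 2n-2d-O(\log d).
\]
\qed

\section{Final remarks}

The proof uses each of the four complexities in $I(x:y)$ and $I(y:x)$ for one
purpose. Upper bounds on $C(v \mid n_y)$ and $C(u \mid v,n_x)$ make the table
sparse. The value of $C(x \mid n_x)$ keeps $x$ out of the fat rows, and the
value of $C(y \mid x,n_y)$ keeps $y$ away from the ones of row $x$. The error
term is four times the length of the header, so any cheaper self-delimiting way
to convey $n_y$, $a$, $b$ and $i$ given $n_x$ improves the bound, with the same
argument.

\begin{thebibliography}{Zim12}

\bibitem[Bau13]{Bau13}
B.~Bauwens.
Relating and contrasting plain and prefix Kolmogorov complexity.
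arXiv:1311.2092, 2013.

\bibitem[BS11]{BS11}
B.~Bauwens and A.~Shen.
An additivity theorem for plain Kolmogorov complexity.
arXiv:1111.4372, 2011.

\bibitem[Cha75]{Cha75}
G.~Chaitin.
A theory of program size formally identical to information theory.
\emph{Journal of the ACM}, 22(3):329--340, 1975.

\bibitem[G\'ac74]{Gac74}
P.~G\'acs.
On the symmetry of algorithmic information.
\emph{Soviet Math. Dokl.}, 15(5):1477--1480, 1974.

\bibitem[Lev71]{Lev71}
L.~A. Levin.
\emph{Some Theorems on the Algorithmic Approach to Probability Theory and
Information Theory}.
Dissertation, 1971. English translation: arXiv:1009.5894, 2010.

\bibitem[She15]{She15}
A.~Shen.
Around Kolmogorov complexity: basic notions and results.
arXiv:1504.04955, 2015.

\bibitem[Zim11]{Zim11}
M.~Zimand.
Symmetry of information and bounds on nonuniform randomness extraction via
Kolmogorov extractors.
arXiv:1103.5669, 2011.

\bibitem[Zim12]{Zim12}
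M.~Zimand.
Symmetry of information: a closer look.
arXiv:1206.5184, 2012.

\bibitem[ZL70]{ZL70}
A.~K. Zvonkin and L.~A. Levin.
The complexity of finite objects and the development of the concepts of
information and randomness by means of the theory of algorithms.
\emph{Russian Mathematical Surveys}, 25(6):83--124, 1970.

\end{thebibliography}

\end{document}
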